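# Sharp second-order conditions for uniform subregularity of set-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the slope and normal cone conditions of Cuong and Kruger for uniform subregularity to mappings whose residuals have critical points. The slope may be small, or zero, provided that the residual is sufficiently curved. For every admissible relation between slope and curvature we compute the best rate of subregularity that it guarantees. The result holds in complete metric spaces, and the first-order theorem is an extreme case of it. We derive normal cone conditions in Banach, Asplund and Hilbert spaces. In Hilbert spaces we also characterize the modulus of uniform subregularity by smooth minorants of the residual, without any convexity assumption. The first-order analogue of this characterization is false.

## 1 Introduction

We study the inclusion $\bar y\in F(p,x)$, where $F:P\times X\rightrightarrows Y$, $P$ is a set of parameters, and $X$ and $Y$ are metric spaces. Write $F_p:=F(p,\cdot)$ and $S_p:=F_p^{-1}(\bar y)$. The following property bounds the distance to the solution set $S_p$ by the residual, with a constant independent of $p$; cf. [7, 14].

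**Definition 1.1.** Let $\bar x\in X$, $\bar y\in Y$, $\alpha>0$ and $\delta,\mu\in\,]0,+\infty]$. The mapping $F$ is *$\alpha$-subregular in $x$ uniformly in $p$ over $P$ at $(\bar x,\bar y)$ with $\delta$ and $\mu$* if
$$\alpha\, d(x,S_p)\le d(\bar y,F(p,x))$$
whenever $p\in P$, $x\in B_\delta(\bar x)$ and $d(\bar y,F(p,x))<\alpha\mu$.

We shorten this to *uniformly $\alpha$-subregular*. The supremum of all $\alpha$ for which the property holds with some $\delta$ and $\mu$ is its *modulus*.

Cuong and Kruger [7] obtained a chain of sufficient conditions for this property. It starts with a nonlocal slope condition [7, Theorem 3.1], which is also necessary up to the size of the neighbourhood. It continues with local slope conditions [7, Corollary 3.4] and normal cone conditions [7, Theorem 4.4]. The local conditions require the residual to have slope at least $\alpha$ outside $S_p$, so they exclude saddle points and local maxima. This is a real restriction: if the residual is smooth and two branches of solutions merge, these conditions must fail (Proposition 4.5).

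Several other sufficient conditions are known.

- The slope test may be confined to points where the residual is small compared with the distance to $\bar x$ [10, 15] or to the unknown solution set [8]. The lower bound on the slope may also vary with the residual [1].
- Second-order conditions at the reference point are available for smooth constraint systems [2, 10, 11]. The parametric results of [11] assume that the partial derivative in $x$ is jointly continuous there.
- The closest work is that of Wu and Ye [18], Huang and Ng [13], and He and Sun [12]. They derive error bounds from estimates of second-order directional derivatives outside the solution set, in Hilbert and Banach spaces.

The alternative "large gradient or negative curvature" is also familiar as the strict saddle property [9].

Our aim is to determine exactly how much curvature compensates for a given loss of slope. We define a curvature $\mathfrak c f(x,s)$ of a function $f$ on a metric space at slope level $s$. We then impose on the residual $\varphi_p$ the scale-invariant inequality
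$$\varphi_p(x)\,\mathfrak c\varphi_p(x,s)\ge\kappa(s),$$
where $\kappa$ is a nonincreasing function. The results are as follows.

1. This inequality yields uniform subregularity with an explicit rate $\alpha_\kappa$ and with the same neighbourhoods as in [7]. For every $\kappa$, the rate is the best possible (Theorem 3.1). One choice of $\kappa$ gives back [7, Theorem 3.1(ii)].
2. The normal cone inequality of [7, Theorem 4.4] is needed only near points of insufficient curvature (Theorem 4.1). In Hilbert spaces, it is enough to test proximal normals whose radius of curvature is at least of the order of the residual (Theorem 4.2).
3. In Hilbert spaces, the new condition applied to smooth minorants of the residual is necessary and sufficient, and it determines the modulus (Theorem 4.4).

For example, for residuals that are $C^2$ outside $S_p$ in a Hilbert space, the requirement $\|\nabla\varphi_p\|\ge\sigma$ can be relaxed to
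$$\|\nabla\varphi_p\|^2+\varphi_p\,\lambda_-(\nabla^2\varphi_p)\ge\sigma^2 ,$$
where $\lambda_-$ is the negative part of the bottom of the spectrum. The optimal rate is then $\sigma/\sqrt{\mathrm e}$. We have not found the metric criterion or the rates $\alpha_\kappa$ in the literature.

The main proof uses the Borwein–Preiss principle [5] in place of Ekeland's, together with a radial penalty. Comparison with radial functions is a standard device for equations involving an extreme eigenvalue of the Hessian; see, e.g., [3, 4].

Section 2 introduces the curvature and the rates. Sections 3 and 4 treat primal and dual conditions, respectively. Section 5 contains examples and an application to implicit multifunctions.

## 2 Preliminaries

The open ball with centre $x$ and radius $\delta$ is $B_\delta(x)$. We set $d(x,\emptyset)=\inf\emptyset=+\infty$ and $a_+:=\max\{a,0\}$. The Clarke and Fréchet normal cones are denoted by $N^C$ and $N^F$.

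### 2.1 Slopes and Curvature

Let $X$ be a metric space, $f:X\to[0,+\infty]$ and $f(x)<+\infty$. The *slope* and the *nonlocal slope* of $f$ at $x$ are
$$|\nabla f|(x):=\limsup_{u\to x,\ u\ne x}\frac{[f(x)-f(u)]_+}{d(u,x)},\qquad 
|\nabla f|^\diamond(x):=\sup_{u\ne x}\frac{[f(x)-f(u)]_+}{d(u,x)} .$$
The first is $0$ at an isolated point, and the second is $0$ if $X$ is a singleton.

**Definition 2.1.** For $s\ge0$, the *curvature* $\mathfrak c f(x,s)$ is the infimum of $\sum_n a_n$ over all summable sequences $a_n\ge0$ and bounded sequences $z_n\in X$ such that $\sum_n a_nd(x,z_n)\le s$ and $x$ is a local minimizer of
$$f+\tfrac12\sum_n a_n\,d(\cdot,z_n)^2 .$$

The curvature depends only on the values of $f$ near $x$. For a bounded self-adjoint operator $T$ on a Hilbert space, set $\lambda_-(T):=[-\inf_{\|u\|=1}\langle Tu,u\rangle]_+$.

**Lemma 2.2.**

(i) If $s<|\nabla f|(x)$, then $\mathfrak cf(x,s)=+\infty$.

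(ii) Let $X$ be Hilbert and $k>\mathfrak cf(x,s)$. Then there is an $x^*\in X$ with $\|x^*\|\le s$ such that
$$f(u)\ge f(x)+\langle x^*,u-x\rangle-\tfrac k2\|u-x\|^2\quad\text{for all $u$ near $x$.}\tag{2.1}$$

(iii) Let $X$ be Hilbert and $f$ be $C^2$ near $x$. Then $\mathfrak cf(x,s)=\lambda_-(\nabla^2f(x))$ for all $s\ge\|\nabla f(x)\|$.

*Proof.* Let $a_n,z_n$ be as in Definition 2.1. By the triangle inequality,
$$\tfrac12\sum a_n\big(d(u,z_n)^2-d(x,z_n)^2\big)\le d(u,x)\sum a_nd(x,z_n)+\tfrac12d(u,x)^2\sum a_n.\tag{2.2}$$
This proves (i). For (ii), expand the squares and take $x^*:=\sum a_n(z_n-x)$.

In (iii), the inequality $\ge$ follows from (ii). Conversely, if $k>\lambda_-(\nabla^2f(x))$ and $z:=x+\nabla f(x)/k$, then $x$ is a local minimizer of $f+\frac k2\|\cdot-z\|^2$, and $k\|x-z\|\le s$. ∎

We use two variational principles. The second is [6, Theorem 2.5.2] with the gauge $d^2$, applied at a sufficiently good approximate minimizer.

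**Lemma 2.3.** Let $X$ be a complete metric space, $g:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below, $c>\inf g$ and $\eta>0$.

(i) (Ekeland) There is an $x$ with $g(x)<c$ which minimizes $g+\eta\,d(\cdot,x)$.

(ii) (Borwein–Preiss) There are an $x$ with $g(x)<c$, numbers $a_n>0$ with $\sum a_n\le\eta$, and points $z_n$ with $d(z_n,x)\le1$, such that $x$ minimizes $g+\frac12\sum a_nd(\cdot,z_n)^2$.

The next statement follows from the standard sum rules; see [7, Section 2] and [14].

**Lemma 2.4.** Let $\Omega$ be a closed subset of a Banach space, and let $z\in\Omega$ be a local minimizer on $\Omega$ of a convex Lipschitz function $g$. Then $0\in\partial g(z)+N^C_\Omega(z)$. If the space is Asplund, then for every $\varepsilon>0$ there are $z_1\in B_\varepsilon(z)$ and $z_2\in\Omega\cap B_\varepsilon(z)$ with $d(0,\partial g(z_1)+N^F_\Omega(z_2))<\varepsilon$.

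### 2.2 Profiles and Their Rates

**Definition 2.5.** A *profile* is a nonincreasing right-continuous function $\kappa:[0,+\infty[\,\to[0,+\infty]$ which is neither identically $0$ nor identically $+\infty$.

Given a profile, set $\bar s:=\sup\{s\mid\kappa(s)>0\}\in\,]0,+\infty]$. Then $\kappa(s)=0$ for $s\ge\bar s$. On $[0,\bar s[$, the function $h:=1/\kappa$ is finite, nondecreasing and right-continuous. On this interval define
$$H(s):=\int_0^s\xi h(\xi)\,d\xi,\qquad A(s):=\int_0^sh\,\mathrm e^{-H}d\xi,\qquad q(s):=sh(s)\mathrm e^{-H(s)}-A(s),$$
$$M(s):=\max_{[0,s]}q,\qquad w:=\mathrm e^{H}(A+M),\qquad L(s):=\exp\int_0^s\frac{w(\xi)}{1+\xi w(\xi)}\,d\xi .$$
The maximum exists because $q$ is upper semicontinuous. The *rate* of $\kappa$ is
$$\alpha_\kappa:=\sup_{0<s<\bar s}\frac{s}{L(s)} .\tag{2.3}$$
We also put $t(s):=L(s)/(1+sw(s))$ and $r:=wt$, so that $t(s)=L(s)-sr(s)$.

**Lemma 2.6.**

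(i) $sh(s)\le w(s)\le sh(s)\mathrm e^{H(s)}$. Moreover, $w(s)=sh(s)$ if and only if $q(s)=M(s)$.

(ii) $r$ is the right derivative of $L$, and
$$r(s)\ge sh(s)t(s),\qquad r(s_2)-r(s_1)\ge\int_{s_1}^{s_2}h\,t\,d\xi\quad(0\le s_1<s_2<\bar s).\tag{2.4}$$
On any interval where $M$ is constant, $r$ is locally Lipschitz and $r'=ht$ almost everywhere.

(iii) $L$ is convex, $L\ge L(0)=1$, $r(0)=0$, and $t$ is positive and nonincreasing.

(iv) $\alpha_\kappa=\lim_{s\uparrow\bar s}s/L(s)\in\,]0,+\infty[$.

*Proof.* (i) We have $w(s)-sh(s)=\mathrm e^{H(s)}(M(s)-q(s))$. For $\xi\le s$, we also have $A(s)+q(\xi)\le\xi h(\xi)+\int_\xi^sh\le sh(s)$.

(ii) The functions $M$ and $w$ are nonnegative, nondecreasing and right-continuous. Hence $r$ is the right derivative of $L$. The first inequality in (2.4) follows from (i).

On a compact interval $[0,b]\subset[0,\bar s[$, the expression $L(s)\omega/(1+s\omega)$ is nondecreasing in $\omega$. It is Lipschitz in $s$ with a constant $C$ independent of $\omega\in[0,w(b)]$. Thus $r(s)+Cs$ is nondecreasing, and Lebesgue's theorem gives $r(s_2)-r(s_1)\ge\int_{s_1}^{s_2}r'$. Almost everywhere,
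$$w'=h(1+sw)+\mathrm e^HM',\qquad r'=\frac{t\,w'}{1+sw}\ge ht .$$
If $M$ is constant on an interval, then $w$ and $r$ are locally Lipschitz there and equality holds.

(iii) By (2.4), $r$ is nondecreasing, so $L$ is convex. For $s_1<s_2$, convexity gives $t(s_2)-t(s_1)\le s_1(r(s_1)-r(s_2))\le0$. The remaining claims are immediate.

(iv) Almost everywhere, $(L(s)/s)'=-t(s)/s^2<0$. So the supremum in (2.3) is the stated limit, and it is positive. If $\bar s<+\infty$, it is at most $\bar s$. If $\bar s=+\infty$, then $h\not\equiv0$ and $1/\alpha_\kappa=\sup r>0$. ∎

**Example 2.7.** Let $\sigma,\beta\in\,]0,+\infty[$.

(i) Let $\kappa=+\infty$ on $[0,\sigma[$ and $\kappa=0$ elsewhere. Then $w=0$, $L=1$ and $\alpha_\kappa=\sigma$.

(ii) Let $\kappa=\beta$ on $[0,\sigma[$ and $\kappa=0$ elsewhere. Then $q\le0$, $M=0$ and $L(s)=\mathrm e^{-H(s)}+sA(s)$, with $L'=A$ and $L''\le1/\beta$. Hence
$$\frac1{\alpha_\kappa}=\frac1\sigma\,\mathrm e^{-\sigma^2/(2\beta)}+\frac1\beta\int_0^\sigma \mathrm e^{-s^2/(2\beta)}ds\ \le\ \frac1\sigma+\frac{\sigma}{2\beta}.\tag{2.5}$$

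(iii) Let $\kappa(s)=(\sigma^2-s^2)_+$. Then $q(\sigma\sin\vartheta)=(\tan\vartheta-\vartheta)/\sigma$ is increasing, so $w(s)=sh(s)$. Hence $L(s)=\mathrm e^{s^2/(2\sigma^2)}$ and $\alpha_\kappa=\sigma/\sqrt{\mathrm e}$.

## 3 Second-Order Slope Conditions

In this section, $X$ and $Y$ are metric spaces, and $\bar x$, $\bar y$, $\alpha$, $\delta$, $\mu$ are as in Definition 1.1. As in [17], we work with the lower semicontinuous envelope of the residual,
$$\varphi_p(x):=\sup_{\varepsilon>0}\ \inf_{u\in B_\varepsilon(x)}d(\bar y,F(p,u)).$$
We have $\varphi_p(x)\le d(\bar y,F(p,x))$. If $\operatorname{gph}F_p$ is closed, then $\varphi_p$ vanishes exactly on $S_p$.

We study the condition
$$\varphi_p(x)\,\mathfrak c\varphi_p(x,s)\ge\kappa(s)\quad\text{for all }s\ge0\tag{3.1}$$
at pairs $(p,x)$ satisfying
$$p\in P,\qquad x\in B_{\delta+\mu}(\bar x),\qquad0<\varphi_p(x)<\alpha\mu.\tag{3.2}$$

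**Theorem 3.1.** Let $\kappa$ be a profile.

(i) Suppose $X$ is complete, $\operatorname{gph}F_p$ is closed for all $p\in P$, and $\alpha\le\alpha_\kappa$. Suppose (3.1) holds for all $(p,x)$ satisfying (3.2) and $|\nabla\varphi_p|^\diamond(x)<\bar s$. Then $F$ is uniformly $\alpha$-subregular with $\delta$ and $\mu$.

(ii) Let $X$ be a Hilbert space with $\dim X\ge2$. There is a continuous $F:\,]0,1]\times X\to\mathbb R$ with $F(\cdot,0)=0$ such that, for $\bar x=0$ and $\bar y=0$, condition (3.1) holds whenever $\varphi_p(x)>0$, and the modulus of uniform subregularity equals $\alpha_\kappa$.

*Proof.* **(i)** Suppose the conclusion fails. Then there are $p\in P$, $z\in B_\delta(\bar x)$ and positive real numbers $\lambda,\mu_0$ such that
$$\mu_0\le\min\{d(z,S_p),\mu\},\qquad d(\bar y,F(p,z))<\lambda<\alpha\mu_0 .$$
Put $f:=\varphi_p$, so that $f(z)<\lambda$. By (2.3), there is a $b\in\,]0,\bar s[$ with $\lambda L(b)<b\mu_0$.

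*Step 1: the penalty.* For $\varepsilon\in\,]0,\bar s-b[$, set
$$K(\xi):=\lambda\big(L(\xi+\varepsilon)-L(\varepsilon)\big)+\tfrac\varepsilon2\xi^2\quad(0\le\xi\le b),\qquad\lambda':=\lambda\big(1-\varepsilon r(b+\varepsilon)\big).$$
Fix $\varepsilon$ so small that $f(z)<\lambda'$ and $\lambda+K(b)<b\mu_0$. Define
$$\Theta(\rho):=\max_{0\le\xi\le b}\{\xi\rho-K(\xi)\},\qquad\rho\in\mathbb R .$$
The function $K$ is strongly convex and $K\ge K(0)=0$. Hence $\Theta$ is convex and $C^1$, with $\Theta\ge\Theta(0)=0$, and $\Theta'(\rho)\in[0,b]$ is the unique maximizer. The right derivative of $K$ is $K'_+(\xi)=\lambda r(\xi+\varepsilon)+\varepsilon\xi$. Optimality of the maximizer gives
$$K'_+(\xi)\le\rho\ \text{ if }0\le\xi<\Theta'(\rho),\qquad\rho\le K'_+(\Theta'(\rho))\ \text{ if }\Theta'(\rho)<b.\tag{3.3}$$

We claim that
$$\lambda'-\Theta(\rho)\le\lambda t(\sigma)\quad\text{whenever }0\le\sigma<\Theta'(\rho)+\varepsilon.\tag{3.4}$$
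If $\sigma<\varepsilon$, this follows from $\Theta\ge0$ and $t(\sigma)\ge1-\varepsilon r(b+\varepsilon)$. Otherwise put $\xi:=\sigma-\varepsilon$. By (3.3),
$$\Theta(\rho)\ge\xi K'_+(\xi)-K(\xi)\ge\lambda\big(\xi r(\sigma)-L(\sigma)+1\big)=\lambda\big(1-t(\sigma)-\varepsilon r(\sigma)\big)\ge\lambda'-\lambda t(\sigma).$$

*Step 2: the test point.* Put $\bar\omega:=\lambda h(b+\varepsilon)$ and choose $\eta\in\,]0,\varepsilon/2]$ such that
$$\eta(1+\lambda/b)\le\varepsilon,\qquad\eta\,\bar\omega(\bar\omega+\varepsilon)<\varepsilon.\tag{3.5}$$
Apply Lemma 2.3(ii) to $f+\Theta(d(\cdot,z))$, whose value at $z$ is less than $\lambda'$. We obtain a point $x$ which minimizes
$$f+\Theta(d(\cdot,z))+\Delta,\qquad\text{where }\ \Delta:=\tfrac12\sum a_nd(\cdot,z_n)^2,\quad\sum a_n\le\eta,\quad d(z_n,x)\le1 .$$
With $\rho_0:=d(x,z)$, it satisfies
$$f(x)+\Theta(\rho_0)<\lambda'\le\lambda.\tag{3.6}$$
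Then $b\rho_0-K(b)\le\Theta(\rho_0)<\lambda$, so $\rho_0<\mu_0$. Hence $x\in B_{\delta+\mu}(\bar x)\setminus S_p$ and $0<f(x)<\lambda<\alpha\mu$. Thus (3.2) holds.

Since $\Theta$ is $b$-Lipschitz, (2.2) gives
$$f(x)-f(u)\le\big(b+\eta+\tfrac\eta2d(u,x)\big)d(u,x)\quad\text{for all }u\in X.$$
By (3.5), the right-hand side is at most $(b+\varepsilon)d(u,x)$ when $d(u,x)\le\lambda/b$. For all other $u$, we have $f(x)-f(u)<\lambda<b\,d(u,x)$. Therefore $|\nabla f|^\diamond(x)\le b+\varepsilon<\bar s$, and so (3.1) holds at $(p,x)$.

*Step 3: two estimates for the penalty.* Set
$$s_0:=\Theta'(\rho_0),\qquad\sigma_0:=s_0+\varepsilon/2,\qquad\omega:=f(x)h(\sigma_0)\le\bar\omega,\qquad k:=(\omega+\varepsilon)^{-1}.$$
By (3.6), there is an open interval $I\ni\rho_0$ on which $f(x)+\Theta<\lambda'$ and $\Theta'>s_0-\varepsilon/2$. By (3.4) and the monotonicity of $h$,
$$\lambda h(\sigma)t(\sigma)\ge\omega\quad\text{if }\rho\in I\text{ and }\sigma_0\le\sigma<\Theta'(\rho)+\varepsilon.\tag{3.7}$$

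Let $\rho_1,\rho_2\in I$, $s_i:=\Theta'(\rho_i)$ and $s_1<\xi<s_2$. Then $s_1+\varepsilon>\sigma_0$. By (3.3), (2.4) and (3.7),
$$\rho_2-\rho_1\ge K'_+(\xi)-K'_+(s_1)\ge\int_{s_1+\varepsilon}^{\xi+\varepsilon}\lambda ht\,d\sigma+\varepsilon(\xi-s_1)\ge(\omega+\varepsilon)(\xi-s_1).$$
Letting $\xi\uparrow s_2$ shows that $\Theta'$ is $k$-Lipschitz on $I$.

Next suppose $s_0>0$, and let $(s_0-\varepsilon/2)_+<\xi<s_0$. The same three relations give
$$\rho_0\ge K'_+(\xi)\ge\lambda(\xi+\varepsilon)h(\xi+\varepsilon)t(\xi+\varepsilon)+\varepsilon\xi\ge(\omega+\varepsilon)\xi .$$
Hence $s_0\le k\rho_0$. So, whether or not $s_0>0$, there is an $a\in[0,k]$ with $a\rho_0=s_0$.

*Step 4: the contradiction.* For $\rho\in I$,
$$\Theta(\rho)-\Theta(\rho_0)\le s_0(\rho-\rho_0)+\tfrac k2(\rho-\rho_0)^2=\tfrac a2(\rho^2-\rho_0^2)+\tfrac{k-a}2(\rho-\rho_0)^2 .$$
Take $\rho=d(u,z)$ with $u$ near $x$, and use $|\rho-\rho_0|\le d(u,x)$. It follows that $x$ is a local minimizer of
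$$f+\tfrac a2d(\cdot,z)^2+\tfrac{k-a}2d(\cdot,x)^2+\Delta .$$
Since $a\rho_0+\sum a_nd(x,z_n)\le s_0+\eta\le\sigma_0$, we get $\mathfrak cf(x,\sigma_0)\le k+\eta$.

Now (3.1) gives $0<\kappa(\sigma_0)\le f(x)(k+\eta)<+\infty$. Multiplying by $h(\sigma_0)$, we obtain $\omega(k+\eta)\ge1$, that is, $\eta\,\omega(\omega+\varepsilon)\ge\varepsilon$. This contradicts (3.5).

**(ii)** Put $R:=1/\alpha_\kappa$ and
$$\phi(\rho):=\inf_{0\le s<\bar s}\{L(s)-s\rho\},\qquad0\le\rho\le R .$$
Since $L(s)\ge\max\{1,Rs\}$, we have $\phi(\rho)\ge1-\rho/R$ and $\phi(0)=1$. The function $\phi$ is concave, nonincreasing and upper semicontinuous, hence continuous.

We also have $\phi(R)=0$. For $\bar s<+\infty$, this follows from Lemma 2.6(iv). For $\bar s=+\infty$, convexity of $L$ gives $r\le R$. Then $\int_0^\infty ht\le R$ by (2.4), so $t(s)\to0$. Finally, $\phi(R)\le L(s)-sR\le t(s)$.

Define $f(x):=\phi(\min\{\|x\|,R\})$. We show that
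$$f(x)\,\mathfrak cf(x,s_1)\ge\kappa(s_1)\quad\text{whenever }\rho:=\|x\|<R\text{ and }s_1\ge0.\tag{3.8}$$
Let $k>\mathfrak cf(x,s_1)$, and let $x^*$ be as in (2.1). It suffices to find an $s\in[0,s_1]$ with $k\phi(\rho)\ge\kappa(s)$.

Suppose first that $x=0$. As $f$ is even, (2.1) gives $\phi(\tau)\ge1-k\tau^2/2$ for small $\tau>0$. By Lemma 2.6(i), $L(s)\le1+h(0)s^2/2+o(s^2)$. Substituting both estimates into $\phi(\tau)\le L(k\tau)-k\tau^2$ yields $kh(0)\ge1$. So $s=0$ works.

Now let $\rho>0$. Since $f$ is concave near $x$, (2.1) implies that it is differentiable at $x$. Thus $x^*=-sx/\rho$ with $s:=-\phi'(\rho)\in[0,s_1]$. We may assume $s<\bar s$, as otherwise $\kappa(s)=0$.

Every minimizing sequence in the definition of $\phi(\rho)$ is bounded, and the negative of each of its cluster points is a supergradient of $\phi$ at $\rho$. So the infimum is attained at $s$. Consequently,
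$$\rho\le r(s),\qquad s>0,\qquad\phi(\rho)=L(s)-s\rho\ge t(s).$$
Moreover, $\rho=r(s)$ and $\phi(\rho)=t(s)$ if $r$ is continuous at $s$. We distinguish two cases.

*Case 1: $w(s)=sh(s)$.* For a unit vector $v\perp x$,
$$f(x+\tau v)=\phi(\rho)-\frac{s\tau^2}{2\rho}+o(\tau^2).$$
Hence (2.1) gives $k\ge s/\rho$. Also $\rho\le r(s)=sh(s)t(s)\le sh(s)\phi(\rho)$. Together these give $k\phi(\rho)h(s)\ge1$.

*Case 2: $w(s)>sh(s)$.* Then $q(s)<M(s)$. By the upper semicontinuity of $q$, the function $M$ is constant near $s$. By Lemma 2.6, $\rho=r(s)$, $\phi(\rho)=t(s)$ and $c:=h(s)t(s)>0$. Furthermore,
$$L(s+\tau)=L(s)+\rho\tau+\tfrac c2\tau^2+o(\tau^2)\quad\text{as }\tau\downarrow0 .$$
Therefore
$$\phi(\rho+c\tau)\le L(s+\tau)-(s+\tau)(\rho+c\tau)=\phi(\rho)-sc\tau-\tfrac c2\tau^2+o(\tau^2).$$
Comparison with (2.1) in the radial direction gives $kc\ge1$, that is, $k\phi(\rho)h(s)\ge1$. This proves (3.8).

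Fix a unit vector $\hat u$ and set $F(p,x):=p\,f(x/p-R\hat u)$. This change of variables preserves (3.8), so (3.1) holds wherever $\varphi_p>0$. By (i), the modulus is at least $\alpha_\kappa$. At $x_p:=pR\hat u$ we have $F(p,x_p)=p$ and $d(x_p,S_p)=pR$. Letting $p\downarrow0$ shows that the modulus is at most $1/R=\alpha_\kappa$. ∎

To compare with [7], let $\psi_p$ be the restriction of $(u,v)\mapsto d(v,\bar y)$ to $\operatorname{gph}F_p$. For $\gamma>0$, denote by $|\nabla\psi_p|_\gamma$ and $|\nabla\psi_p|^\diamond_\gamma$ its slopes in the metric
$$d_\gamma((u,v),(x,y)):=\max\{d(u,x),\gamma d(v,y)\}.$$

**Lemma 3.2.** Let $X$ and $Y$ be complete, $\operatorname{gph}F_p$ be closed, $\gamma>0$ and $0<\varphi_p(x)<+\infty$. If $|\nabla\varphi_p|(x)<\sigma$, then there are $(x_j,y_j)\in\operatorname{gph}F_p$ such that
$$x_j\to x,\qquad d(y_j,\bar y)\to\varphi_p(x),\qquad|\nabla\psi_p|_\gamma(x_j,y_j)<\sigma .$$
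The same holds with both slopes replaced by the nonlocal ones.

*Proof.* Choose $0<\sigma_1<\sigma_2<\sigma$ and a closed neighbourhood $U$ of $x$ on which $\varphi_p\ge\varphi_p(x)-\sigma_1d(\cdot,x)$. In the nonlocal case take $U=X$. On $\operatorname{gph}F_p\cap(U\times Y)$,
$$\Psi(u,v):=d(v,\bar y)+\sigma_2d(u,x)\ge\varphi_p(x)+(\sigma_2-\sigma_1)d(u,x).$$
By the definition of $\varphi_p$, we have $\inf\Psi=\varphi_p(x)$. Hence every minimizing sequence has the two convergence properties. Lemma 2.3(i), with the metric $d_\gamma$ and $\eta:=(\sigma-\sigma_2)/2$, provides a minimizing sequence along which the slope of $\psi_p$ is eventually at most $\sigma_2+\eta<\sigma$. ∎

**Remark 3.3.**

(i) The hypothesis of [7, Theorem 3.1(ii)] implies that $|\nabla\psi_p|_\gamma^\diamond(x,y)\ge\alpha$ whenever $x\in B_{\delta+\mu}(\bar x)\setminus S_p$ and $y\in F(p,x)\cap B_{\alpha\mu}(\bar y)$. By Lemma 3.2, $|\nabla\varphi_p|^\diamond\ge\alpha$ on the set (3.2). For the profile in Example 2.7(i) with $\sigma=\alpha$, there is then nothing to check in Theorem 3.1(i). So our theorem contains that result, with the same $\alpha$, $\delta$ and $\mu$.

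(ii) Likewise, the hypothesis of [7, Corollary 3.4(ii)] implies $|\nabla\varphi_p|\ge\alpha$ on the set (3.2). The gain of Theorem 3.1 lies in the local conditions, which may now hold at points of zero slope.

The next two corollaries follow from Theorem 3.1(i), Lemma 2.2 and Example 2.7. In both, $X$ is complete and $\operatorname{gph}F_p$ is closed for all $p$.

**Corollary 3.4.** Let $\sigma,\beta\in\,]0,+\infty[$, and let $\alpha\le\alpha_\kappa$ with $\alpha_\kappa$ given by (2.5). In particular, one may take $\alpha=(1/\sigma+\sigma/(2\beta))^{-1}$. Suppose that each $(p,x)$ satisfying (3.2) has one of the following properties:

(a) $|\nabla\varphi_p|(x)\ge\sigma$;

(b) $\varphi_p(x)\,\mathfrak c\varphi_p(x,s)\ge\beta$ for all $s\in[0,\sigma[$.

Then $F$ is uniformly $\alpha$-subregular with $\delta$ and $\mu$.

**Corollary 3.5.** Let $X$ be Hilbert and $\alpha\le\sigma/\sqrt{\mathrm e}$. Suppose that, for each $(p,x)$ satisfying (3.2), the function $\varphi_p$ is $C^2$ near $x$ and
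$$\|\nabla\varphi_p(x)\|^2+\varphi_p(x)\,\lambda_-(\nabla^2\varphi_p(x))\ge\sigma^2.\tag{3.9}$$
Then $F$ is uniformly $\alpha$-subregular with $\delta$ and $\mu$.

## 4 Dual Conditions

### 4.1 Normal Cone Sufficient Conditions

In this subsection, $X$ and $Y$ are Banach spaces, $\operatorname{gph}F_p$ is closed for all $p$, $\kappa$ is a profile, and $\alpha\le\alpha_\kappa$. On $X^*\times Y^*$, the symbol $d_\gamma$ denotes the distance of the dual norm $\|x^*\|+\gamma^{-1}\|y^*\|$.

Let $(p,x)$ satisfy (3.2), and let $\sigma\ge0$. We say that the *normal condition of level $\sigma$* holds at $(p,x)$ if there are $\gamma,\varepsilon>0$ such that
$$d_\gamma\big((0,-y^*),N_{\operatorname{gph}F_p}(u,v)\big)\ge\sigma\tag{4.1}$$
for all $(u,v)\in\operatorname{gph}F_p$ with $\|u-x\|<\varepsilon$ and $\big|\|v-\bar y\|-\varphi_p(x)\big|<\varepsilon$, in one of the following senses:

(a) $N=N^C$, and $y^*$ is any unit vector with $\langle y^*,v-\bar y\rangle=\|v-\bar y\|$;

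(b) $X$ and $Y$ are Asplund, $N=N^F$, and $y^*$ is any unit vector with $\langle y^*,v-\bar y\rangle>\tau\|v-\bar y\|$, where $\tau\in\,]0,1[$ is fixed.

The condition of level $0$ always holds.

**Theorem 4.1.** Suppose that for each $(p,x)$ satisfying (3.2) there is a $\sigma\ge0$ such that the normal condition of level $\sigma$ holds at $(p,x)$ and
$$\varphi_p(x)\,\mathfrak c\varphi_p(x,s)\ge\kappa(s)\quad\text{for all }s\ge\sigma.\tag{4.2}$$
Then $F$ is uniformly $\alpha$-subregular with $\delta$ and $\mu$.

*Proof.* By Lemma 2.2(i) and Theorem 3.1(i), it is enough to show that the normal condition of level $\sigma$ implies $|\nabla\varphi_p|(x)\ge\sigma$. We follow the sum rule argument of [7].

Suppose $|\nabla\varphi_p|(x)<\sigma$. By Lemma 3.2, there are a $\sigma'\in\,]0,\sigma[$ and a point $(u,v)$ in the relatively open part of the graph described after (4.1), with $v\ne\bar y$, which locally minimizes on $\operatorname{gph}F_p$ the function
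$$g(u',v'):=\|v'-\bar y\|+\sigma'\max\{\|u'-u\|,\gamma\|v'-v\|\}.$$
If $v_1\ne\bar y$, every subgradient of $g$ at $(u_1,v_1)$ lies within $d_\gamma$-distance $\sigma'$ of some $(0,y^*)$ with $\|y^*\|=1$ and $\langle y^*,v_1-\bar y\rangle=\|v_1-\bar y\|$. In case (a), Lemma 2.4 now contradicts (4.1).

In case (b), Lemma 2.4 gives points $(u_1,v_1)$ and $(u_2,v_2)\in\operatorname{gph}F_p$ arbitrarily close to $(u,v)$, and a $y^*$ as above, such that
$$d_\gamma\big((0,-y^*),N^F_{\operatorname{gph}F_p}(u_2,v_2)\big)<\sigma .$$
When the points are close enough,
$$\langle y^*,v_2-\bar y\rangle\ge\|v_2-\bar y\|-2\|v_1-v_2\|>\tau\|v_2-\bar y\| .$$
This again contradicts (4.1). ∎

In Hilbert spaces, the whole condition can be expressed through normals to the graph. Let $y\in F(p,x)\setminus\{\bar y\}$. Put $y^*:=(y-\bar y)/\|y-\bar y\|$, and let $\Pi$ be the orthogonal projector onto $\{y^*\}^\perp$. For $k\ge0$ and $\eta>0$, let $N_p^{k,\eta}(x,y)$ be the set of all $(x^*,-v^*)$ such that
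$$\langle x^*,u-x\rangle-\langle v^*,v-y\rangle\le\frac{k\|u-x\|^2+\|\Pi(v-y)\|^2+\eta\|v-y\|^2}{2\|y-\bar y\|}$$
for all $(u,v)\in\operatorname{gph}F_p$ near $(x,y)$. Its elements are proximal, hence Fréchet, normals.

**Theorem 4.2.** Let $X$ and $Y$ be Hilbert. Suppose there is an $\eta>0$ such that $k\ge\kappa(\|x^*\|)$ whenever
$$p\in P,\quad x\in B_{\delta+\mu}(\bar x)\setminus S_p,\quad y\in F(p,x)\cap B_{\alpha\mu}(\bar y),$$
$$(x^*,-v^*)\in N_p^{k,\eta}(x,y),\quad\|v^*-y^*\|<\eta .$$
Then $F$ is uniformly $\alpha$-subregular with $\delta$ and $\mu$.

*Proof.* We verify (3.1). Suppose it fails for some $s$ at a pair $(p,x_0)$ satisfying (3.2). By the right-continuity of $\kappa$, there are $s_1>s$ and $k_1>k_0>\mathfrak c\varphi_p(x_0,s)$ with $k_1\varphi_p(x_0)<\kappa(s_1)$.

By Lemma 2.2(ii), there are an $x_0^*$ with $\|x_0^*\|\le s$ and a closed ball $U$ around $x_0$ such that, on $\operatorname{gph}F_p\cap(U\times Y)$,
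$$\Psi(u,v):=\|v-\bar y\|-\langle x_0^*,u-x_0\rangle+\tfrac{k_1}2\|u-x_0\|^2\ge\varphi_p(x_0)+\tfrac{k_1-k_0}2\|u-x_0\|^2 .$$
As before, $\inf\Psi=\varphi_p(x_0)$.

Apply Lemma 2.3(ii) with the Hilbert metric of $X\times Y$ and with $\eta_j\downarrow0$. It gives a minimizing sequence $(x_j,y_j)$ for $\Psi$ such that $(x_j,y_j)$ minimizes $\Psi+\Delta_j$ on this set. Here $\Delta_j$ is quadratic, its Hessian is at most $\eta_jI$, and its gradient $(a_j^*,b_j^*)$ at $(x_j,y_j)$ has norm at most $\eta_j$. In particular, $x_j\to x_0$ and $\ell_j:=\|y_j-\bar y\|\to\varphi_p(x_0)$.

With $y_j^*$ and $\Pi_j$ associated with $y_j$, we have
$$\|v-\bar y\|=\ell_j+\langle y_j^*,v-y_j\rangle+\frac{\|\Pi_j(v-y_j)\|^2}{2\ell_j}+o(\|v-y_j\|^2).$$
Expanding $\Psi+\Delta_j$ at $(x_j,y_j)$, we find that $(x_j^*,-v_j^*)\in N_p^{\tilde k_j,\eta}(x_j,y_j)$ for large $j$, where
$$x_j^*:=x_0^*-k_1(x_j-x_0)-a_j^*,\qquad v_j^*:=y_j^*+b_j^*,\qquad\tilde k_j:=\ell_j(k_1+\eta_j).$$
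For large $j$, all restrictions in the statement are met and $\|x_j^*\|\le s_1$. Yet $\tilde k_j<\kappa(s_1)\le\kappa(\|x_j^*\|)$, a contradiction. ∎

**Remark 4.3.**

(i) For the profile in Example 2.7(i) with $\sigma=\alpha$, condition (4.2) is void. Hence Theorem 4.1 contains both parts of [7, Theorem 4.4]. It also allows $\gamma$ and $\tau$ to depend on $(p,x)$.

(ii) For the profile in Example 2.7(ii), Theorem 4.1 requires (4.1) only near points where property (b) of Corollary 3.4 fails. Theorem 4.2 then requires $\|x^*\|\ge\sigma$ only for normals from $N_p^{k,\eta}$ with $k<\beta$.

### 4.2 Necessary and Sufficient Conditions

Inequality (3.1) for the residual itself is not necessary, since the residual of a subregular mapping can be locally constant outside $S_p$. It becomes necessary once minorants are allowed, and these can be taken smooth.

Let $X$ be a Banach space, $Y$ a metric space, and $\nu\in\,]0,+\infty[$. A family of functions $g_p:X\to[0,+\infty[$ is a *smooth minorant of radius $\nu$* if each $g_p$ is continuous, vanishes exactly on $S_p$, is $C^1$ outside $S_p$, and satisfies
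$$\min\{g_p(x),\nu\}\le d(\bar y,F(p,x))\quad\text{for all }x\in B_\nu(\bar x).$$
We write $V_p:=\{x\in B_\nu(\bar x)\mid0<g_p(x)<\nu\}$.

**Theorem 4.4.** Let $X$ be Hilbert, and let $S_p$ be closed for all $p$. The modulus of uniform subregularity of $F$ is greater than $\alpha$ if and only if there are a smooth minorant $(g_p)$ and numbers $\sigma,\beta\in\,]0,+\infty[$ such that $1/\sigma+\sigma/(2\beta)<1/\alpha$ and
$$g_p(x)\,\mathfrak cg_p(x,s)\ge\beta\quad\text{for all }p\in P,\ x\in V_p,\ s\in[0,\sigma[.\tag{4.3}$$

*Proof. Sufficiency.* Put $\alpha':=(1/\sigma+\sigma/(2\beta))^{-1}>\alpha$. Choose $\delta,\mu>0$ with $\delta+\mu\le\nu$ and $\alpha'\mu\le\nu$. By Corollary 3.4, the mapping $(p,x)\mapsto\{g_p(x)\}$ is uniformly $\alpha'$-subregular at $(\bar x,0)$ with $\delta$ and $\mu$. If $x\in B_\delta(\bar x)$ and $d(\bar y,F(p,x))<\alpha'\mu$, then $g_p(x)\le d(\bar y,F(p,x))$. So $F$ is uniformly $\alpha'$-subregular too.

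*Necessity.* Let $F$ be uniformly $\alpha'$-subregular with $\delta$ and $\mu$, where $\alpha'>\alpha$. Put $\nu:=\min\{\delta,\alpha'\mu,1\}$. Then
$$\min\{\alpha'd(x,S_p),\nu\}\le d(\bar y,F(p,x))\quad\text{on }B_\nu(\bar x).$$
Choose $m>1$ so large that $\sigma:=\alpha'\sqrt{1-1/m}$ and $\beta:=m\sigma^2$ satisfy $1/\sigma+\sigma/(2\beta)<1/\alpha$.

If $S_p=\emptyset$, set $g_p\equiv\nu$. Otherwise write $D:=d(\cdot,S_p)$ and
$$Q(x):=\sup_{u\in X}\{D(u)^2-m\|u-x\|^2\},\qquad g:=\sqrt Q,\qquad g_p:=\sigma g .$$
This is a sup-convolution in the sense of Lasry and Lions [16]; see [19] for related transforms of the squared distance. Since $D$ is $1$-Lipschitz,
$$D^2\le Q\le\frac m{m-1}D^2 .$$
The function
$$m\|u\|^2-D(u)^2=(m-1)\|u\|^2+\sup_{a\in S_p}\{2\langle u,a\rangle-\|a\|^2\}$$
is continuous and strongly convex. So the supremum defining $Q(x)$ is attained at a unique point $u$, and $Q$ is $C^1$ with $\nabla Q(x)=2\zeta$, where $\zeta:=m(u-x)$. Hence $(g_p)$ is a smooth minorant of radius $\nu$.

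It remains to prove that $g(x)\,\mathfrak cg(x,s)\ge m$ whenever $g(x)>0$ and $s<1$; then (4.3) follows by scaling. By Lemma 2.2(i), we may assume $\|\nabla g(x)\|<1$. Then $\|\zeta\|<g(x)\le D(u)$.

For $\tau\in\,]0,1[$, choose $a\in S_p$ with $\|u-a\|^2\le D(u)^2+\tau^2$. The maximality of $u$ and the choice of $a$ give, for all $u'\in X$,
$$D(u')^2\le D(u)^2+2\langle\zeta,u'-u\rangle+m\|u'-u\|^2,$$
$$D(u')^2\le D(u)^2+\tau^2+2\langle u-a,u'-u\rangle+m\|u'-u\|^2 .$$
Combine these with weights $1-\tau$ and $\tau$, and put $v:=-\tau(u-a-\zeta)/m$. Completing the square, we get
$$D(u')^2-m\|u'-x-v\|^2\le D(u)^2+\tau^3-m\|u-x-v\|^2 .$$
Taking the supremum over $u'$ yields
$$Q(x+v)\le Q(x)+2\langle\zeta,v\rangle-m\|v\|^2+\tau^3 .$$
As $\tau\downarrow0$, we have $v\to0$ and $\|v\|\ge\tau(D(u)-\|\zeta\|)/m$. Hence $\tau^3=o(\|v\|^2)$. By the concavity of the square root,
$$g(x+v)\le g(x)+\langle\nabla g(x),v\rangle-\frac m{2g(x)}\|v\|^2+o(\|v\|^2).$$
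If (2.1) holds for $g$ at $x$, then $x^*=\nabla g(x)$, and the last estimate forces $k\ge m/g(x)$. Lemma 2.2(ii) completes the proof. ∎

The minorant above is built from the distance to $S_p$, so the necessity part is not a procedure for finding one. It shows that no uniformly subregular mapping on a Hilbert space is beyond the reach of the smooth second-order test. The classical pseudo-gradient argument shows that the smooth first-order test does not have this property.

**Proposition 4.5.** Let $X$ be Banach. Suppose there are $p_j\in P$ and points $a_j,b_j\to\bar x$, lying in different path components of $S_{p_j}$, such that
$$\sup_{x\in[a_j,b_j]}d(\bar y,F(p_j,x))\to0 .$$
Then every smooth minorant satisfies $\inf\{\|\nabla g_p(x)\|\mid p\in P,\ x\in V_p\}=0$.

*Proof.* Suppose the infimum is at least $\sigma>0$. For large $j$ and $g:=g_{p_j}$, the segment $[a_j,b_j]$ lies in
$$W:=\{x\mid g(x)<\nu,\ \|x-\bar x\|+2g(x)/\sigma<\nu\}.$$
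A partition of unity gives a locally Lipschitz vector field $Z$ on $V_{p_j}$ with $\|Z\|\le1$ and $\langle\nabla g,Z\rangle\ge\sigma/2$.

Along solutions of $\dot x=-Z(x)$, the function $g$ decreases at rate at least $\sigma/2$, and $\|x-\bar x\|+2g(x)/\sigma$ does not increase. So the maximal trajectory starting at $x\in W\setminus S_{p_j}$ lasts at most $2g(x)/\sigma$ and converges to a point $\pi(x)\in W$. By maximality, $\pi(x)\in S_{p_j}$. Set $\pi(x):=x$ on $W\cap S_{p_j}$.

The map $\pi$ is constant along trajectories and satisfies $\|\pi(x)-x\|\le2g(x)/\sigma$. Together with continuous dependence on initial data, this makes $\pi$ continuous. Thus $\pi$ maps the segment onto a path joining $a_j$ and $b_j$ in $S_{p_j}$, a contradiction. ∎

**Remark 4.6.** Suppose the graphs are closed and the functions $\varphi_p$ are finite, continuous, and $C^1$ outside $S_p$. Then they form a smooth minorant of every radius. In the situation of Proposition 4.5, the local conditions of [7, Corollary 3.4(ii) and Theorem 4.4] therefore fail for all values of the parameters. Indeed, by Remark 3.3(ii) and the proof of Theorem 4.1, they imply $|\nabla\varphi_p|\ge\alpha$ on the set (3.2).

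## 5 Metric Subregularity and Implicit Multifunctions

### 5.1 Examples

When $P$ is a singleton, Definition 1.1 is ordinary metric subregularity. The improvement is strict already in this case.

**Example 5.1.** Let $F(x):=x^2\sin(1/x)$ for $x\ne0$, $F(0):=0$, and $\bar x=\bar y=0$. Where $\varphi:=|F|$ is positive,
$$(\varphi')^2-\varphi\varphi''=1-x\sin(2/x)+2x^2\sin^2(1/x)\ge1-|x| .$$
By Corollary 3.5, $F$ is $\alpha$-subregular at $(0,0)$ for every $\alpha<1/\sqrt{\mathrm e}$.

Between consecutive zeros, $\varphi$ has critical points. These accumulate at $0$, so the local conditions of [7] fail. Since $F(x)/x\to0$, restricting the slope test to points where this ratio is small, as in [10, 15], does not help. The derivative $F'$ is discontinuous at $0$, so the standing assumptions of [11] fail as well.

The next example uses no information about the solution sets.

**Example 5.2.** Let $U\in C^2(\mathbb R^n)$ satisfy $\operatorname{tr}\nabla^2U=-U$ and $\|\nabla U\|^2+U^2/n\ge\sigma^2>0$. Let $P:=\,]0,1]$, $F(p,x):=pU(x/p)$, $\bar x=0$ and $\bar y=0$.

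Outside $S_p$, the Hessian of $\varphi_p=|F(p,\cdot)|$ has trace $-\varphi_p/p^2$. Hence
$$\varphi_p(x)\,\lambda_-(\nabla^2\varphi_p(x))\ge U(x/p)^2/n ,$$
and (3.9) holds. So $F$ is uniformly $\sigma/\sqrt{\mathrm e}$-subregular with $\delta=\mu=+\infty$.

For $U(x):=2\cos x_1+\cos x_2$, we have
$$\|\nabla U\|^2+U^2/2=5-(2\cos x_1-\cos x_2)^2/2\ge1/2 .$$
This gives the rate $1/\sqrt{2\mathrm e}$. On the other hand, $\varphi_p$ has a saddle point at $(0,p\pi)$ with value $p$, so the local conditions of [7] fail.

### 5.2 Implicit Multifunctions

Let $P$ be a metric space, $\bar p\in P$, $\eta>0$, $l>0$, and $G(p):=S_p$. As in [7, Section 5.3], uniform subregularity yields the Aubin property of $G$.

**Proposition 5.3.** Suppose the hypotheses of Theorem 3.1(i), 4.1 or 4.2 hold with $B_\eta(\bar p)$ in place of $P$. Suppose also that
$$d(\bar y,F(p,x))\le l\,d(p,p')\quad\text{for all }p,p'\in B_\eta(\bar p)\text{ and }x\in G(p')\cap B_\delta(\bar x).$$
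Then $d(x,G(p))\le(l/\alpha)\,d(p,p')$ for all such $p$, $p'$ and $x$ with $d(p,p')<\alpha\mu/l$.

*Proof.* For these points, $d(\bar y,F(p,x))<\alpha\mu$. Uniform subregularity gives $\alpha\,d(x,G(p))\le d(\bar y,F(p,x))\le l\,d(p,p')$. ∎
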